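# On the Superlinear Convergence of GMRES for Clustered Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the superlinear convergence theorem of Kerkhoven and Saad. The theorem concerns the Generalized Minimal Residual algorithm (GMRES) for a nonsingular, diagonalizable mapping with at most $K\epsilon^{-r}$ eigenvalues farther than $\epsilon$ from 1, for every $\epsilon>0$. We use their residual polynomial, but bound every factor by either $\epsilon$ or $1/\epsilon$. This removes the ordering of the spectrum and the estimate of a product of unequal factors, both of which are also needed in the shortest earlier argument known to us, that of Winther. The resulting inequality is explicit and independent of the dimension. It implies the Kerkhoven–Saad bound for every value of their parameter, with a prefactor that tends to zero.

**Key words:** GMRES, Superlinear convergence, Eigenvalue clustering, Residual polynomials.

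**AMS(MOS) Classification:** 65F10, 65J10.

## 1 Introduction.

Newton's method for a fixed point problem $u=T(u)$ leads to linear systems with the operator $A=I-T_u$. When $T$ is built from elliptic solves, the eigenvalues of $A$ typically cluster at 1. Kerkhoven and Saad [5] used this clustering to explain the success of GMRES [8] as an accelerator.

Their main result, Theorem 5.1 of [5], assumes that $A$ is nonsingular and diagonalizable. It also assumes that the number $M(\epsilon)$ of eigenvalues outside the disk $D(1,\epsilon)$, with center 1 and radius $\epsilon$, satisfies

$$M(\epsilon)\le K\epsilon^{-r}\qquad\text{for all }\epsilon>0, \tag{1.1}$$

where $K,r>0$. The conclusion is that the residuals $r_k$ obey

$$\|r_k\|\le c_k\left[\frac{K\rho(r+1)}{(1-\rho)k}\right]^{k/(r+1)} \tag{1.2}$$

with a convergent sequence $c_k$. The parameter $\rho\in(0,1)$ is chosen in the course of their proof. We prove (1.2) for every such $\rho$, with $c_k\to0$.

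Placing roots of a residual polynomial at outlying eigenvalues is a classical device; see Jennings [4]. Winther [9] obtained superlinear rates for conjugate gradients by placing all the roots at the eigenvalues farthest from 1. The same argument applies to GMRES, as in [3, §2.2.2]. Campbell, Ipsen, Kelley and Meyer [2] bound the residual in terms of a cluster radius and a constant that accounts for the outliers. Marchand, Galkowski, Spence and Spence [6] estimate how many iterations each outlier costs. Moret [7] and Blechta [1] work with singular values and do not need diagonalizability.

The polynomial used below, and the idea of spending a fraction $\alpha$ of the steps on outliers, are taken from [5]. Our contribution is the estimate. Once $\epsilon$ is small, the factor that removes an outlier is at most $1/\epsilon$ on $D(1,\epsilon)$, so one factor $1-z$ cancels it. Each outlier therefore costs at most two steps, wherever it lies, and it is enough to count the outliers.

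In §2 we fix the notation. The proof is in §3, and in §4 we compare it with the earlier ones.

## 2 Residual Polynomials.

Let $A$ be a bounded linear mapping with bounded inverse on a complex Hilbert space of finite or infinite dimension. *Diagonalizable* means that $A=X\Lambda X^{-1}$, where $\Lambda$ is diagonal on an $\ell^2$ space and $X$, $X^{-1}$ are bounded. We put

$$\tau=\|X\|\,\|X^{-1}\|,\qquad L=1+2\|A^{-1}\|.$$

Every eigenvalue $\lambda$ satisfies $1/|\lambda|\le\|A^{-1}\|$. We take $D(1,\epsilon)$ to be closed and count eigenvalues without multiplicity, which gives the weakest form of (1.1).

At step $k$, GMRES minimizes $\|p(A)r_0\|$ over the polynomials $p$ of degree at most $k$ with $p(0)=1$. Since $p(A)=Xp(\Lambda)X^{-1}$, every such $p$ gives

$$\|r_k\|\le\tau\|r_0\|\sup_\lambda|p(\lambda)|, \tag{2.1}$$

where $\lambda$ ranges over the eigenvalues. The choice $p=1$ also shows directly that $\|r_k\|\le\|r_0\|$.

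Real problems are included: if $A$ and $r_0$ are real, replacing the coefficients of $p$ by their real parts does not increase $\|p(A)r_0\|$.

## 3 Convergence for a Clustered Spectrum.

**Theorem 3.1** *Let $A$ be nonsingular and diagonalizable, and assume (1.1). If $0<\alpha<1/2$ and $k\ge KL^r/\alpha$, then*

$$\|r_k\|\le\tau\|r_0\|\left[\frac{K}{\alpha k}\right]^{(1-2\alpha)k/r}. \tag{3.1}$$

**Proof.** Put $\epsilon=[K/(\alpha k)]^{1/r}$, so that $\epsilon\le1/L<1$. By (1.1), the eigenvalues $\lambda_1,\dots,\lambda_m$ outside $D(1,\epsilon)$ number $m\le\alpha k$. The polynomial

$$p(z)=(1-z)^{k-m}\prod_{i=1}^m\left(1-\frac{z}{\lambda_i}\right)$$

vanishes at each of them, has degree $k$, and satisfies $p(0)=1$. At any other eigenvalue $z$ we have $|1-z|\le\epsilon$, hence $|z|\le2$ and $|1-z/\lambda_i|\le L\le1/\epsilon$. Thus

$$|p(z)|\le\epsilon^{k-2m}\le\epsilon^{(1-2\alpha)k},$$

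and (2.1) gives (3.1). □

For $\alpha=1/(2r+2)$ and $k\ge2(r+1)KL^r$, inequality (3.1) reads

$$\|r_k\|\le\tau\|r_0\|\left[\frac{2K(r+1)}{k}\right]^{k/(r+1)}.$$

This is exactly (1.2) with $\rho=2/3$ and the constant prefactor $\tau\|r_0\|$. A smaller $\alpha$ gives all values of $\rho$.

**Corollary 3.1 (Theorem 5.1 of [5])** *Let $A$ be nonsingular and diagonalizable, and assume (1.1). For every $\rho\in(0,1)$, the bound (1.2) holds for all $k\ge1$ with a sequence $c_k\to0$.*

**Proof.** Fix $\alpha=1/(4r+4)$. Then

$$\eta=\frac{1-2\alpha}{r}-\frac1{r+1}=\frac1{2r(r+1)}>0.$$

Dividing (3.1) by the bracketed power in (1.2) shows that, for $k\ge KL^r/\alpha$, we may take

$$c_k=\tau\|r_0\|\,(Ck^{-\eta})^k,$$

where $C$ depends only on $K$, $r$ and $\rho$. This tends to zero. For the finitely many smaller $k$, choose $c_k$ so that the right-hand side of (1.2) equals $\|r_0\|$. □

The sequence $c_k$ depends only on $K,r,\rho$ and on upper bounds for $\tau$, $\|A^{-1}\|$ and $\|r_0\|$. It therefore serves for a whole family of discretizations whenever these quantities are uniform. This matters because for a single matrix the residuals eventually vanish.

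The same division shows that, for any $\gamma>0$ and $0<s<1/r$, we have $\|r_k\|\le c_k(\gamma k^{-s})^k$ with some $c_k\to0$. It suffices to choose $\alpha$ with $(1-2\alpha)/r>s$. This includes the one-parameter family of bounds stated at the end of §5.1 of [5].

## 4 Comparison with Earlier Proofs.

The proof in [5] orders the eigenvalues and splits the outliers into two groups by means of a second disk $D(1,\rho)$. It estimates the numerators and denominators of the resulting product separately, and then passes to asymptotic equivalents. None of these steps occurs in §3. Moreover, the sequence $c_k$ displayed at the end of that proof contains a factor of order $k^l$, where $l=K\rho^{-r}$. Convergence of the prefactor thus needs a further argument, which Corollary 3.1 supplies.

The route through [7] or [1] requires an identity for the ratio of successive residual norms and a determinant inequality for singular values. One must then pass from eigenvalues to singular values.

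The closest competitor is Winther's argument. Adapted to (1.1), it runs as follows.

1. Order the eigenvalues so that $|1-\lambda_i|$ is nonincreasing.
2. Invert the counting hypothesis to obtain $|1-\lambda_i|\le(K/i)^{1/r}$.
3. Take $p(z)=\prod_{i\le k}(1-z/\lambda_i)$. Use the ordering to bound the $i$-th factor by $2|1-\lambda_i|/|\lambda_i|$ at the remaining eigenvalues.
4. Multiply these $k$ bounds and use $k!\ge(k/e)^k$, which gives
$$\|r_k\|\le\tau\|r_0\|\,(2\|A^{-1}\|)^k(eK/k)^{k/r}.$$

Both this argument and ours begin with (2.1) and reach (1.2) by comparing powers of $k$. In between, Theorem 3.1 dispenses with steps 1, 2 and 4. It replaces step 3 by two bounds, $\epsilon$ and $1/\epsilon$, which do not depend on $i$. The hypothesis (1.1) is used once, as stated, at a single radius.

Winther's argument is itself short, so the saving over it is smaller than the saving over [5]. Its extra steps yield the endpoint exponent $s=1/r$, with a suitable $\gamma$, whereas (3.1) yields every $s<1/r$. The endpoint is not needed for (1.2), and we claim no improvement on the known rates.

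## 5 Conclusion

For a nonsingular, diagonalizable mapping and a sufficiently small $\epsilon$, GMRES satisfies the bound of a contraction with factor $\epsilon$, up to the constant $\tau$ and a delay of two steps for each eigenvalue outside $D(1,\epsilon)$. Under (1.1), the radius can be chosen so that this delay is at most a fixed fraction of the number of steps. That choice proves the theorem of Kerkhoven and Saad.
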